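\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\UOPT}{\overline{\mathrm{OPT}}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\wh}{\widehat}

\title{Beyond $\sqrt T$ in Online CMDPs:\\ Polylogarithmic Regret and Violation with Adversarial Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider online episodic \emph{Constrained Markov Decision Processes} (CMDPs) with unknown transitions and bandit feedback. Existing best-of-both-worlds algorithms for CMDPs guarantee only $\Ot(\sqrt T)$ regret and violation, even if the environment is entirely stochastic. We give an algorithm whose expected regret and expected violation are $\Oh(\log^2T)$ on \emph{every} feasible stochastic CMDP, with an instance-dependent constant. It needs neither Slater's condition nor non-degeneracy. If the Lagrange multiplier is unique, the realized violation is also $\Oh(\log^2T)$ with high probability. The same algorithm has $\Ot(\sqrt T)$ violation and $\alpha$-regret against an adaptive adversary. With stochastic constraints and adversarial rewards, it has $\Ot(\sqrt T)$ positive violation and $\Ot(\sqrt T/\rho)$ regret, where $\rho$ is the unknown Slater parameter. A different tuning removes the factor $1/\rho$, at the price of a longer burn-in for the stochastic bound. We show that this trade-off is unavoidable, and that the rate $\log^2T$ is optimal for algorithms with high-probability adversarial guarantees.
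\end{abstract}

\section{Introduction}

In reinforcement learning, an agent learns to control an unknown Markov decision process by trial and error. If it must also meet safety or budget requirements, the usual model is the \emph{constrained} MDP \citep{altman}. In the online version of the problem, the agent plays $T$ episodes. It is judged by its \emph{regret}, the reward lost against the best feasible policy, and by its cumulative constraint \emph{violation}.

Rewards and constraints may be i.i.d.\ or chosen by an adversary. Under adversarial constraints, one cannot compete with all policies that are feasible on average while keeping the violation sublinear \citep{mannor}. One therefore aims at a fraction $\alpha$ of the optimum. \citet{s24,s25policy} designed algorithms that handle both kinds of constraints, with bounds that depend on a Slater parameter $\rho$. \citet{source} then obtained $\Ot(\sqrt T)$ bounds free of $\rho$.

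None of these bounds improves on $\sqrt T$ when rewards and constraints are both i.i.d. Without constraints, much more is known: a single algorithm can have \emph{polylogarithmic} regret in stochastic environments and $\Ot(\sqrt T)$ regret in adversarial ones, in bandits \citep{bs} and in MDPs \citep{jhl}. With constraints, logarithmic rates are known for non-degenerate stochastic knapsack problems \citep{fj,lsy}, but those algorithms have no adversarial guarantee. We ask whether constraints prevent having both.

The difficulty is that an optimal policy of a CMDP randomizes, with probabilities that depend on the unknown parameters. No gap separates it from nearby policies. These probabilities can only be learned to accuracy $t^{-1/2}$, and the errors of an optimistic algorithm all point towards overspending. Appendix~\ref{app:related} discusses further related work.

\subsection{Original Contributions}

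We show that constraints do not prevent having both. To our knowledge, this was open for general constraints even with a single state. Our algorithm has one tuning parameter $\Lambda\in[1,\infty]$, and Table~\ref{tab} summarizes its guarantees.

\begin{itemize}[leftmargin=*]
\item With $\Lambda=\infty$, expected regret and violation are at most $K\ln^2T$ on every feasible stochastic CMDP. Here $K$ is polynomial in the size of the CMDP and in a condition number that is always finite and is unknown to the learner (Theorem~\ref{thm:stoch}).
\item For every $\Lambda$, violation and $\alpha$-regret are $\Ot(\sqrt T)$ against an adaptive adversary. Regret against all policies that are feasible in every episode is $\Ot(\min\{\Lambda,1/\rho\}\sqrt T)$ (Theorem~\ref{thm:adv}). Thus $\Lambda=\ln T$ retains all the rates of \citet{source}, and it gives $\Oh(\ln^2T)$ on every fixed feasible stochastic instance as $T\to\infty$.
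\item The factor $\min\{\Lambda,1/\rho\}$ and the rate $\ln^2T$ are both necessary (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}).
\end{itemize}

We do not optimize the polynomial factors. Our $\sqrt T$ bounds depend on the size of the CMDP more heavily than those of \citet{source}, and $K$ has large degree. Like their algorithm, ours needs to know $T$.

\begin{table}[ht]
\centering\small
\caption{Dependence on $T$ and $\rho$, omitting logarithms next to powers of $T$. The polylogarithmic entry requires a Lagrange multiplier of norm at most $\Lambda$. The last two columns measure $\alpha$-regret against the unconstrained optimum.}
\label{tab}
\begin{tabular}{llccc}
\toprule
Rewards / constraints & Metric & \citet{s25policy} & \citet{source} & Algorithm~\ref{alg}\\
\midrule
stoc.\ / stoc. & $\E R_T$, $\E V_{T,i}$ & $\min\{\sqrt T/\rho^2,T^{3/4}\}$ & $\sqrt T$ & $\ln^2T$\\
adv.\ / stoc. & $R_T$ & $\min\{\sqrt T/\rho^2,T^{3/4}\}$ & $\sqrt T$ & $\min\{\Lambda,1/\rho\}\sqrt T$\\
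adv.\ / stoc. & $\mathcal V_T$ & none & $\sqrt T$ & $\sqrt T$\\
adv.\ / adv. & $\alpha\text{-}R_T$, $V_T$ & $\sqrt T/\rho^2$ & $\sqrt T$ & $\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Constrained Markov Decision Processes}

The finite state space $X$ is divided into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and the action set $A$ is finite. A fixed unknown kernel $P$ moves from each layer to the next. A \emph{pair} is an element $(x,a)$ with $x\neq x_L$. The \emph{occupancy measure} $q^\pi$ of a Markov policy $\pi$ gives the probability of visiting each pair. We write $q^\pi(x)=\sum_aq^\pi(x,a)$. Occupancy measures have $\ell_1$ norm $L$ and form a polytope $\Delta$, defined by nonnegativity and the flow equations.

In episode $t$, the environment looks at the past and picks a distribution for a reward vector $r_t$ and for $m\ge1$ cost vectors $g_{t,i}$, the columns of $G_t$. Rewards lie in $[0,1]$ and costs in $[-1,1]$. Their conditional means are $\bar r_t$ and $\bar G_t$. Independently of this draw, the learner picks a Markov policy $\pi_t$, possibly at random. It observes one trajectory, with the rewards and costs along it. We write $q_t=q^{\pi_t}$, and $c_t\in[-L,L]^m$ for the total observed cost of the episode.

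In the \emph{stochastic} setting, the distribution of $(r_t,G_t)$ is fixed. In the \emph{mixed} setting, only that of $G_t$ is fixed; this is the setting that \citet{source} call stochastic. The \emph{adversarial} setting has no restriction. Throughout, we assume that
\[
\Delta^\star:=\{q\in\Delta:\bar G_t^\top q\le0\ \text{for all }t\}
\]
is nonempty, and we define the regret as $R_T:=\max_{q\in\Delta^\star}\sum_{t\le T}\bar r_t^\top(q-q_t)$.

Let $d:=|X||A|$, $\iota:=\lceil\ln(dmT)\rceil$ and $\Gamma:=L^{5/2}|X|^2|A|\sqrt m$. From now on, $\Oh$ hides only absolute constants, and $\Ot$ also hides powers of $\iota$. Unmarked norms are Euclidean or spectral.

\subsection{Baseline for the Stochastic Setting}

Write $r,G$ for the means and $\OPT:=\max\{r^\top q:q\in\Delta,\ G^\top q\le0\}$. Let $F$ be the set of optimal $q$, and define
\[
\bar q(x,a):=\max_{q\in F}q(x,a),\qquad B^\star:=\{(x,a):\bar q(x,a)>0\},\qquad I^\star:=\{i:g_i^\top q=0\ \ \forall q\in F\}.
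\]
Let $\Delta_B$ be the set of $q\in\Delta$ supported on $B^\star$. Let $G_\star$ consist of the columns of $G$ in $I^\star$, and let $U\subseteq\mathbb R^{I^\star}$ be the span of $G_\star^\top\Delta_B$. A \emph{multiplier} is a vector $\lambda\ge0$ such that
\begin{equation}\label{eq:dual}
r^\top q\le\OPT+\lambda^\top G^\top q\qquad\forall q\in\Delta.
\end{equation}
Multipliers exist by linear programming duality. Let $\lambda^\star$ be one of least $\ell_1$ norm.

Put $\res(q):=\max\{0,\ \OPT-r^\top q,\ \max_ig_i^\top q\}$. The \emph{condition number} is the least $\kappa\ge\max\{1,\|\lambda^\star\|_1\}$ with the following properties.
\begin{enumerate}[(K1),nosep]
\item Every $q\in\Delta$ is within $\ell_1$ distance $\kappa\,\res(q)$ of $F$.
\item Each of the numbers $\max_{q\in\Delta}q(x,a)$, $\bar q(x,a)$ and $\max_{q\in F}(-g_i^\top q)$ is zero or at least $1/\kappa$.
\item $G_\star^\top\Delta_B$ contains every vector of $U$ of norm at most $1/\kappa$.
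\end{enumerate}
Every feasible instance has $\kappa<\infty$ (Lemma~\ref{lem:geo}). For a bandit with costs identically $-1$, $\kappa$ is twice the inverse of the smallest positive gap. We write $a\preceq b$ if $a\le(2dm\kappa)^cb$ for an absolute constant $c$.

\subsection{Baseline for the Adversarial Setting}

The Slater parameter is $\rho:=\frac1L\max_{q\in\Delta}\min_{t,i}(-\bar g_{t,i}^\top q)\in[0,1]$, attained at some $q^\diamond$. It is at least the pointwise parameter of \citet{source}. With $\alpha:=\rho/(1+\rho)$, let
\[
\alpha\text{-}R_T:=\alpha\max_{q\in\Delta}\sum_{t\le T}\bar r_t^\top q-\sum_{t\le T}\bar r_t^\top q_t.
\]
For every $q\in\Delta$ we have $\alpha q+(1-\alpha)q^\diamond\in\Delta^\star$. Hence $\alpha\text{-}R_T\le R_T$.

\subsection{Constraint Violation}

Let $V_{t,i}:=\sum_{\tau\le t}\bar g_{\tau,i}^\top q_\tau$ and $V_t:=\max_iV_{t,i}$. The \emph{realized} and \emph{positive} violations are
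\[
\wh V_t:=\max_i\sum_{\tau\le t}c_{\tau,i},\qquad \mathcal V_T:=\max_i\sum_{t\le T}[\bar g_{t,i}^\top q_t]^+.
\]
Note that $\E V_{T,i}=\E\sum_tc_{t,i}$ is the expected total cost of constraint $i$.

\section{Algorithm}

Algorithm~\ref{alg}, \emph{Audited Central Policy Search} (\texttt{ACPS}), divides $T$ scheduled episodes into \emph{segments} of lengths
\[
\underbrace{1,1,2,4,\dots,T/4}_{\text{learning}},\qquad\underbrace{T/4,T/8,\dots,2,1,1}_{\text{settlement}}.
\]
We take $T$ to be a power of two. In general one rounds the endpoints $T2^{-j}$ and $T-T2^{-j}$, which affects only absolute constants. Exploration \emph{bursts} are inserted between scheduled episodes, and play stops after $T$ episodes in total.

\begin{algorithm}[ht]
\caption{Audited Central Policy Search (\texttt{ACPS})}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $X$, $A$, $m$, $\Lambda\in[1,\infty]$
\State $n\gets1/2$; \textsc{NewStage}
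\For{each segment, of length $\ell$}
 \If{it is a learning segment}
  \State \textbf{while} the cumulative estimate is not certified at level $\epsilon=(\iota/\ell)^{1/4}$ \textbf{do} \textsc{NewStage}
  \State $\pi\gets$ the center $\pi^\circ$ (Section~\ref{sec:learn})
 \Else
  \State $\pi\gets$ the settlement policy (Section~\ref{sec:settle})
 \EndIf
 \For{each of its $\ell$ episodes}
  \State Let $s\ge1$ be the index of the episode in the current window
  \State With probability $\min\{1/2,\,n2^{-\lfloor\log_2s\rfloor}\}$ play a policy drawn from $\nu$; otherwise play $\pi$\label{line:coin}
  \State \textbf{if} the audit fails (Section~\ref{sec:audit}) \textbf{then} \textsc{NewStage}
 \EndFor
\EndFor
\Procedure{NewStage}{}
 \State $n\gets2n$; \textbf{if} $n>\sqrt T$ \textbf{then} play the fallback of Lemma~\ref{lem:fallback} in all remaining episodes
 \State \emph{Burst:} for each pair $(x,a)$, run \texttt{UOB-REPS} (Lemma~\ref{lem:uob}) for $n$ episodes with loss $1-\mathbf 1_{(x,a)}$
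 \State Let $\nu$ be uniform over the policies of this burst, and open a new, empty \emph{window}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Estimates}

An \emph{estimate} is a tuple $(\wh P,\wh r,\wh G,e)$. The estimate of a set of episodes consists of the empirical transitions and means at each pair, together with
\[
e(x,a):=\min\Big\{1,\ C_0\sqrt{|X|\iota/N(x,a)}\Big\}.
\]
Here $N$ counts visits and $C_0$ is a large absolute constant. Unvisited pairs get $e=1$ and arbitrary admissible values. The \emph{cumulative} estimate uses all past episodes. An estimate is \emph{valid} for $(P,r,G)$ if, at every pair, $\|\wh P-P\|_1$, $|\wh r-r|$ and all $|\wh g_i-g_i|$ are at most $2e$.

Let $\wh q^{\,\pi}$ be the occupancy measure of $\pi$ under $\wh P$. Define its width, optimistic value and optimistic cost by
\[
w(\pi):=4L\,e^\top\wh q^{\,\pi},\qquad\overline v(\pi):=\wh r^\top\wh q^{\,\pi}+w(\pi),\qquad\underline g(\pi):=\max_i\wh g_i^\top\wh q^{\,\pi}-w(\pi).
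\]
Call $\pi$ \emph{plausible} if $\underline g(\pi)\le0$, and let $\UOPT$ be the largest $\overline v$ of a plausible policy. All optimizations over policies in the next three subsections are linear programs in $\wh q$.

\subsection{Learning Segments}\label{sec:learn}

An estimate is \emph{certified at level $\epsilon$} if plausible policies exist and all of them satisfy
\begin{equation}\label{eq:cert}
w(\pi)\le\epsilon+\UOPT-\overline v(\pi).
\end{equation}
Thus only policies that look nearly optimal need to be known accurately.

Let $\mathcal C$ be the set of plausible policies with $\overline v(\pi)\ge\UOPT-\sqrt\epsilon$, and put
\[
B:=\Big\{(x,a):\max_{\pi\in\mathcal C}\wh q^{\,\pi}(x,a)\ge\epsilon^{1/4}\Big\},\qquad I:=\Big\{i:\max_{\pi\in\mathcal C}(-\wh g_i^\top\wh q^{\,\pi})<\epsilon^{1/4}\Big\}.
\]
A policy \emph{uses} $B$ if, at every state that has an action in $B$, it plays only such actions. Let $\mathcal C'$ consist of the $\pi\in\mathcal C$ that use $B$ and satisfy $\wh g_i^\top\wh q^{\,\pi}\ge-w(\pi)$ for all $i\in I$.

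For each pair, maximize $\wh q(x,a)$ over $\mathcal C'$, and average the maximizers. For each $i\in[m]$, minimize $\wh g_i^\top\wh q$ over $\mathcal C'$, and average the minimizers. The \emph{center} $\pi^\circ\in\mathcal C'$ is a policy whose $\wh q$ is the midpoint of these two averages. It exists by convexity, unless $\mathcal C'$ is empty, in which case we choose $\pi^\circ$ arbitrarily. We write $q^\circ=q^{\pi^\circ}$.

\subsection{Settlement Segments}\label{sec:settle}

The settlement cancels the accumulated cost of the tight constraints, whether it is positive or negative. Freeze the estimate, $\epsilon$, $B$, $I$ and $\pi^\circ$ used for the last learning segment. Let $\mathcal T$ be the space of vectors $u$ supported on $B$ with $\sum_au(x,a)=0$ for all $x$. Define $\wh H:\mathcal T\to\mathbb R^I$ by
\begin{equation}\label{eq:H}
(\wh Hu)_i:=\sum_{x,a}\wh q^{\,\pi^\circ}(x)\,\wh Q_i(x,a)\,u(x,a),
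\end{equation}
where $\wh Q_i$ is the action-value function of $\pi^\circ$ for $(\wh P,\wh g_i)$. Obtain $\widetilde H$ by setting the singular values of $\wh H$ below $\epsilon$ to zero, and let $J$ be the pseudoinverse of $\widetilde H$.

At the start of a segment of length $\ell$, let $S\in\mathbb R^I$ be the total realized cost so far. The settlement policy is $\pi^\circ-JS/\ell$ if this has no negative entry, and $\pi^\circ$ otherwise.

\subsection{The Audit}\label{sec:audit}

A \emph{block} is a maximal run of episodes that share the window, the segment and the value of $\lfloor\log_2s\rfloor$. Within a block, the distribution of the learner's policy is fixed. The \emph{audit estimate} is the average of the estimates of the blocks of the current window, weighted by their lengths so far.

Let $\Rew$ be the realized reward of the $s$ episodes of the window. Let $\Theta:=C_1\Gamma\sqrt{T\iota}$, where $C_1$ is a large absolute constant. The audit \emph{fails} if one of the following holds, with $\overline v$ and $\underline g$ computed from the audit estimate.
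\begin{enumerate}[label=(A\arabic*),nosep]
\item Some plausible $\pi$ has $s\,\overline v(\pi)>\Rew+\Lambda\Theta$.
\item Some $\pi$ with $s\,\underline g(\pi)\le-\Theta$ has $s\,\overline v(\pi)>\Rew+\Theta$.
\item The realized cost of some constraint in the current block exceeds $\Theta$.
\end{enumerate}

\begin{remark}[Algorithmic comparison]
\citet{source} run one adversarial learner on a moving decision set. We instead test a stochastic learner and switch if needed, as \citet{bs} do without constraints. Our test checks whether any policy that may be feasible is far ahead of the learner. Passing it requires accurate data on all optimal policies, which is why we play a center of the optimal face. The corrections in shrinking segments are in the spirit of re-solving \citep{jk,bw}. Thresholding at a root of the error to find active constraints goes back to \citet{ffk}. The construction of $\nu$ follows \citet{rf}.
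\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Stochastic Setting}

The first step is that a certified estimate reveals the structure of the optimal face, even if the linear program is degenerate.

\begin{lemma}\label{lem:id}
In the stochastic setting, suppose that an estimate is valid and certified at a level $\epsilon\le(8dm\kappa)^{-4}$. Then $B=B^\star$, $I=I^\star$ and $\mathcal C'\ne\emptyset$. Moreover,
\begin{equation}\label{eq:central}
q^\circ(x,a)\ge\frac{\bar q(x,a)}{4d}\quad\text{for all pairs},\qquad g_i^\top q^\circ\le-\frac1{4m\kappa}\quad\text{for all }i\notin I^\star.
\end{equation}
\end{lemma}

On $\Delta_B$, regret is a linear function of the tight costs. It therefore suffices to make the expectation of their sum $S$ small. The settlement drives the component of $S$ in $U$ to a polylogarithmic value. The component orthogonal to $U$ may be of order $\sqrt T$, but it has zero drift whenever $q_t\in\Delta_B$. Finally, the tests stop failing once $n$ reaches order $\ln T$, so exploration takes order $\ln^2T$ episodes.

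\begin{theorem}\label{thm:stoch}
Consider any feasible stochastic CMDP with $\|\lambda^\star\|_1\le\Lambda$, which is no restriction if $\Lambda=\infty$. For some $K\preceq1$, Algorithm~\ref{alg} guarantees
\[
\E R_T\le K\ln^2T,\qquad\max_i\E V_{T,i}\le K\ln^2T.
\]
With probability at least $1-1/T$, all but $K\ln^2T$ of the $q_t$ are supported on $B^\star$. If the multiplier is unique, then also $\wh V_T\le K\ln^2T$ on this event.
\end{theorem}

The last claim needs some assumption. If there is only one action and its cost is a fair sign, then $\wh V_T$ is of order $\sqrt T$ with constant probability.

\subsection{Adversarial Setting}

The audit estimate is valid for the time average of the window, whatever the adversary does. Hence each window has small regret and violation, and there are only $\Oh(\ln T)$ windows.

\begin{theorem}\label{thm:adv}
In every setting and for every $\Lambda\in[1,\infty]$, Algorithm~\ref{alg} guarantees, with probability at least $1-1/T$,
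\[
\max_{t\le T}\max\{V_t,\wh V_t\}\le\Ot(\Gamma\sqrt T),\qquad\alpha\text{-}R_T\le\Ot(\Gamma\sqrt T),\qquad R_T\le\Ot\big(\min\{\Lambda,1/\rho\}\,\Gamma\sqrt T\big).
\]
In the stochastic and mixed settings, also $\mathcal V_T\le\Ot(\Gamma\sqrt T)$ on this event.
\end{theorem}

The two theorems also cover hard budgets. In \emph{bandits with knapsacks}, $L=1$, consumptions lie in $[0,1]^m$, each budget is $\beta T$ with $\beta\in(0,1]$, and a null action consumes nothing.

\begin{corollary}\label{cor:bwk}
Run Algorithm~\ref{alg} with $\Lambda=\infty$ and costs equal to consumption minus $\beta$. Switch permanently to the null action when some remaining budget is below one. With probability at least $1-1/T$,
\[
\sum_t\bar r_t^\top q_t\ge\beta\max_{q\in\Delta}\sum_t\bar r_t^\top q-\Ot(\Gamma\sqrt T/\beta).
\]
On stochastic instances with a unique multiplier, $\E R_T\preceq\beta^{-2}\ln^2T$.
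\end{corollary}

This keeps the competitive ratio of \citet{cck}, whose stochastic regret bound is $\Ot(\sqrt T)$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lb1}
Let $\Lambda\ge16$ and $T\ge\Lambda^2$. There are two stochastic instances with $L=m=1$, two actions and $\rho\in[1/(2\Lambda),1/\Lambda]$ with the following properties. The first does not depend on $T$, has the unique multiplier $\Lambda$, and has $\kappa=2\Lambda$. Any algorithm with $\mathbb P(R_T>\Lambda\sqrt T/4)\le1/T$ on the second has $\E V_T\ge\sqrt T/6$ on the first.
\end{theorem}

So polylogarithmic violation for all multipliers up to $\Lambda$ forces the factor $\min\{\Lambda,1/\rho\}$ in Theorem~\ref{thm:adv}. In particular, consider any algorithm whose regret is at most $\sqrt T\ln^bT$ with probability $1-1/T$, uniformly in $\rho$. On the first instance, its expected violation is at least $\sqrt T/6$ for all $\Lambda^2\le T\le\exp((\Lambda/4)^{1/b})$. A burn-in superpolynomial in $\|\lambda^\star\|_1$, as incurred by our tuning $\Lambda=\ln T$, is therefore necessary.

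The next bound is essentially due to \citet{ac}. We include a proof for our definitions.

\begin{theorem}\label{thm:lb2}
There is a fixed stochastic instance with $L=1$ and two actions such that the following holds for large $T$. Any algorithm with $\mathbb P(R_T>T^{2/3})\le1/T$ throughout the mixed setting has $\E R_T=\Omega(\ln^2T)$ on this instance.
\end{theorem}

\appendix

\section{Additional Related Works}\label{app:related}

\subsection{Online Learning in Bandits and MDPs}
Simultaneous stochastic and adversarial guarantees have been obtained by testing \citep{bs,ac}, by self-bounding analyses \citep{zs,jhl} and by black-box reductions \citep{dwz}. These arguments use a gap between optimal and suboptimal decisions. They do not address mixing probabilities that must be learned.

\subsection{Online Learning with Constraints}
\citet{cck} and \citet{bccf} combine $\Ot(\sqrt T)$ stochastic regret with an adversarial competitive ratio. Logarithmic regret for stochastic knapsack problems is known under non-degeneracy conditions \citep{fj,lsy,ss,kk}. \citet{gcs} obtain polylogarithmic regret with $\Ot(\sqrt T)$ violation. The closest simultaneous result that we know is that of \citet{rangi}. It treats one resource without a separate time limit, so a single arm is nearly optimal and no mixing is needed. Lower bounds that grow with the inverse margin appear in work on hard constraints \citep{pac,s25hard}. Theorem~\ref{thm:lb1} is a two-point argument of the same kind.

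\subsection{Online Learning in CMDPs}
\citet{jy} use re-solving to obtain instance-dependent sample complexity for stochastic CMDPs. Since \citet{source}, Slater-free $\Ot(\sqrt T)$ bounds have been proved for online convex optimization \citep{yll} and for linear CMDPs with full information \citep{ywl}. \citet{s26} study bounds that degrade with the corruption of the constraints. Our fallback belongs to this line of work. It uses an exponential potential, as in \citet{sv}, with a running-maximum term in the style of \citet{ay}.

\section{Omitted Proofs and Lemmas of Section~\ref{sec:theory}}

We use the technical lemmas of Appendix~\ref{app:tech}. Sections~\ref{app:opt}--\ref{app:budget} concern the stochastic setting.

\subsection{Results on the Optimistic Programs}\label{app:opt}

For a valid estimate, Lemma~\ref{lem:sim} gives, for every policy,
\begin{equation}\label{eq:sand}
r^\top q^\pi\le\overline v(\pi)\le r^\top q^\pi+2w(\pi),\qquad\underline g(\pi)\le\max_ig_i^\top q^\pi\le\underline g(\pi)+2w(\pi).
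\end{equation}
Hence optimal policies are plausible and $\UOPT\ge\OPT$. Combining \eqref{eq:sand} with \eqref{eq:dual},
\begin{equation}\label{eq:upper}
\overline v(\pi)\le\OPT+2w(\pi)+\|\lambda^\star\|_1\big(\underline g(\pi)+2w(\pi)\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
By \eqref{eq:cert}, a policy attaining $\UOPT$ has width at most $\epsilon$. By \eqref{eq:upper}, $\UOPT\le\OPT+4\kappa\epsilon\le\OPT+\sqrt\epsilon$. So $\mathcal C$ contains every optimal policy.

Conversely, every $\pi\in\mathcal C$ has $w(\pi)\le2\sqrt\epsilon$ by \eqref{eq:cert}. Then $\res(q^\pi)\le5\sqrt\epsilon$ by \eqref{eq:sand}, so $q^\pi$ is within $\ell_1$ distance $5\kappa\sqrt\epsilon$ of $F$. By Lemma~\ref{lem:sim}, each maximum in the definitions of $B$ and $I$ is thus within $7\kappa\sqrt\epsilon$ of the corresponding true maximum over $F$. The latter is zero or at least $1/\kappa$. Since $7\kappa\sqrt\epsilon<\epsilon^{1/4}\le1/(2\kappa)$, we get $B=B^\star$ and $I=I^\star$.

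Every $q\in F$ is induced by a policy that uses $B^\star$, and this policy lies in $\mathcal C'$ by Lemma~\ref{lem:sim}. In the center, each maximizer has weight at least $1/(2d)$ and each minimizer has weight $1/(2m)$. All members of $\mathcal C'$ have width and estimated costs at most $2\sqrt\epsilon$. Therefore
\[
q^\circ(x,a)\ge\frac{\bar q(x,a)}{2d}-4\sqrt\epsilon,\qquad g_i^\top q^\circ\le-\frac1{2m\kappa}+4\sqrt\epsilon\quad(i\notin I^\star).
\]
Now \eqref{eq:central} follows from (K2) and the bound on $\epsilon$.
\end{proof}

For an estimate, put $\omega:=24L^2\max_{q\in F}e^\top q$. Call the estimate \emph{sharp} on a set of pairs if $e\le1/(72L^2\kappa^2)$ there. The next lemma shows that constant accuracy is enough outside $B^\star$.

\begin{lemma}\label{lem:width}
Let a valid estimate be sharp on the support of $q^\pi$. If $z\ge0$ and $\res(q^\pi)\le3\kappa(w(\pi)+z)$, then $w(\pi)\le\omega+z$.
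\end{lemma}
\begin{proof}
Let $q\in F$ be nearest to $q^\pi$ in $\ell_1$. Outside the support of $q^\pi$ we have $q^\pi-q\le0$. So Lemma~\ref{lem:sim} and (K1) give
\[
w(\pi)\le12L^2e^\top q^\pi\le12L^2e^\top q+\frac{\|q^\pi-q\|_1}{6\kappa^2}\le\frac\omega2+\frac{w(\pi)+z}2.\qedhere
\]
\end{proof}

\subsection{Results on the Learning Segments}\label{app:learn}

In Sections~\ref{app:learn}--\ref{app:budget} we work on the event $\mathcal G$ of Lemma~\ref{lem:conc}. For the analysis, we let the algorithm complete its schedule even if the bursts push it past episode $T$.

We choose, in this order, thresholds $\ell_0\preceq\iota$, $n_\star\preceq\iota$ (a power of two) and $\ell_1\preceq\iota^2$. Each hidden factor is a sufficiently large power of $2dm\kappa$, given the earlier ones. Last, we assume that $T$ exceeds a still larger power of $2dm\kappa$. Otherwise Theorem~\ref{thm:stoch} is trivial, since all its quantities are at most $LT$. In particular, each quantity below that is $\preceq\iota^3$ is at most $\sqrt T$.

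A segment is \emph{long} if it is a learning segment with $\ell\ge2\ell_0$ or a settlement segment with $\ell\ge\ell_1$. Other segments are \emph{short}. An episode is \emph{irregular} if it belongs to a burst, plays from $\nu$, or belongs to a short learning segment.

In one window, the probabilities in Line~\ref{line:coin} sum to at most $n(1+\log_2T)$. By (G2), as long as $n\le n_\star$, the number of irregular episodes is at most
\[
N_0=\Oh(dn_\star+n_\star\iota+\ell_0)\preceq\iota^2.
\]
Lemma~\ref{lem:id} applies to every learning segment with $\ell\ge\ell_0$. So the policy of every other episode uses $B^\star$, and has $q_t\in\Delta_B$ by Lemma~\ref{lem:geo}. Call a policy \emph{central} if it uses $B^\star$ and its occupancy measure satisfies \eqref{eq:central} with $8$ in place of $4$.

\begin{lemma}\label{lem:learn}
From the start of a long learning segment of length $\ell$, the cumulative estimate satisfies $\max_{B^\star}e\preceq\sqrt{\iota/\ell}$ and $\omega=\Oh(\Gamma\sqrt{\iota/(m\ell)})$. The center of the segment satisfies $\|G_\star^\top q^\circ\|=\Oh(\Gamma\sqrt{\iota/\ell})$.
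\end{lemma}
\begin{proof}
The preceding segment has length $\ell/2\ge\ell_0$. Its center satisfies \eqref{eq:central} and is played with probability at least $1/2$ in each episode. By (G2) and (K2), $N(x,a)\ge\ell\bar q(x,a)/(64d)$ on $B^\star$. This gives the bound on $e$. For $q\in F$ we have $q\le\bar q$, and so
\begin{equation}\label{eq:cover}
e^\top q\le\Oh\Big(\sqrt{|X|d\iota/\ell}\Big)\sum_{x,a}\sqrt{q(x,a)}=\Oh\Big(d\sqrt{L|X|\iota/\ell}\Big).
\end{equation}
This gives the bound on $\omega$.

Since $\pi^\circ\in\mathcal C'$, we have $g_i^\top q^\circ\le2w(\pi^\circ)$ for all $i$, and $|g_i^\top q^\circ|\le2w(\pi^\circ)$ for $i\in I^\star$. By \eqref{eq:cs}, $\res(q^\circ)\le2\kappa w(\pi^\circ)$. For $\ell_0$ large, the estimate is sharp on $B^\star$. Lemma~\ref{lem:width} gives $w(\pi^\circ)\le\omega$, so $\|G_\star^\top q^\circ\|\le2\sqrt m\,\omega$.
\end{proof}

\subsection{Results on the Settlement}

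Let $\Pi$ be the orthogonal projection onto $U$. Let $H$ be the map \eqref{eq:H} computed in the true model. Put $\phi(u):=G_\star^\top q^{\pi^\circ+u}$ and $\sigma:=1/(8Ld\kappa^2)$.

\begin{lemma}\label{lem:lin}
If $u\in\mathcal T$ and $\pi^\circ+u$ is a policy, then
\[
\|q^{\pi^\circ+u}-q^\circ\|_1\preceq\|u\|,\qquad\|\phi(u)-\phi(0)-Hu\|\preceq\|u\|^2.
\]
Moreover, for some $\zeta\preceq\sqrt{\iota/T}$ and all $S$,
\[
\|HJ-\Pi\|\le\zeta,\qquad\|JS\|\le\tfrac2\sigma\big(\|\Pi S\|+\zeta\|S\|\big).
\]
\end{lemma}
\begin{proof}
\emph{Expansion.} Put $|u|:=\max_x\|u(x,\cdot)\|_1\le\sqrt{|A|}\|u\|$. Induction over the layers gives $\|q^{\pi^\circ+u}-q^\circ\|_1\le L^2|u|$. The performance difference identity \citep{kl} reads
\begin{equation}\label{eq:pdl}
\phi_i(u)-\phi_i(0)=\sum_{x,a}q^{\pi^\circ+u}(x)\,Q_i(x,a)\,u(x,a),
\end{equation}
where $Q_i$ is the true action-value function of $\pi^\circ$. Since $|Q_i|\le L$, the right side differs from $(Hu)_i$ by at most $L^3|u|^2$.

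\emph{The range of $H$.} On $B^\star$ we have $\pi^\circ(a|x)\ge q^\circ(x,a)\ge1/(4d\kappa)$. So $\pi^\circ+u$ is a policy using $B^\star$ for all small $u\in\mathcal T$. Then $\phi(u)\in U$, and hence $H\mathcal T\subseteq U$.

Conversely, let $\pi'$ use $B^\star$. By \eqref{eq:pdl}, $G_\star^\top(q^{\pi'}-q^\circ)=Hu'$, where
\[
u'(x,a):=\frac{q^{\pi'}(x)}{q^\circ(x)}\big(\pi'(a|x)-\pi^\circ(a|x)\big)\ \text{ on }B^\star,\qquad\|u'\|\le8Ld\kappa.
\]
For a unit vector $z\in U$, apply this to the two points $\pm z/\kappa$ given by (K3), and subtract. This shows that $z$ has a preimage of norm at most $1/\sigma$. So $H$ has range $U$, and its nonzero singular values are at least $\sigma$.

\emph{Perturbation.} A trajectory that starts from a pair of $B^\star$ and follows $\pi^\circ$ stays in $B^\star$. Apply Lemma~\ref{lem:sim} from $x_0$ and from each such pair. With Lemma~\ref{lem:learn}, this gives $\xi:=\|\wh H-H\|\preceq\sqrt{\iota/T}$.

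As $\epsilon=(4\iota/T)^{1/4}$ and $T$ is large, $\xi<\epsilon\le\sigma/2$. By Weyl's inequality, each singular value of $\wh H$ is at most $\xi$ or greater than $\sigma/2$. Hence $\|\widetilde H-H\|\le2\xi$ and $\|J\|\le2/\sigma$. The orthogonal projection $\widetilde\Pi:=\widetilde HJ$ satisfies
\[
(\mathrm{Id}-\Pi)\widetilde\Pi=(\mathrm{Id}-\Pi)(\widetilde H-H)J,\qquad(\mathrm{Id}-\widetilde\Pi)\Pi=(\mathrm{Id}-\widetilde\Pi)(H-\widetilde H)H^+.
\]
These operators have norms at most $4\xi/\sigma$ and $2\xi/\sigma$. Since $\widetilde\Pi-\Pi=\widetilde\Pi(\mathrm{Id}-\Pi)-(\mathrm{Id}-\widetilde\Pi)\Pi$, we get $\|\widetilde\Pi-\Pi\|\le6\xi/\sigma$. Also $\|HJ-\widetilde\Pi\|\le4\xi/\sigma$ and $J=J\widetilde\Pi$. Both remaining claims follow with $\zeta:=10\xi/\sigma$.
\end{proof}

\begin{lemma}\label{lem:settle}
There is $M\preceq\iota^2$ such that the following holds as long as $n\le n_\star$. In every long settlement segment, the policy $\pi$ is central and $\ell\|G_\star^\top q^\pi\|=\Oh(\Gamma\sqrt{\ell\iota}+M)$. At the end of the segment, $\|\Pi S\|=\Oh(\Gamma\sqrt{\ell\iota}+M)$.
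\end{lemma}
\begin{proof}
We have $G_\star^\top q_t\in U$ outside the irregular episodes. So (G1) gives $\|S-\Pi S\|=\Oh(L\sqrt m(N_0+\sqrt{T\iota}))$ at all times. Write $y:=\|\Pi S\|$. Since $\zeta\le1/8$ for large $T$, there is $M_0\preceq\iota$ with
\[
\zeta\|S\|\le y/8+M_0.
\]
Let $a$ be a large absolute constant times $\Gamma$. Let $M$ be a large absolute constant times $M_0+L\sqrt m(N_0+\iota)$. Neither depends on $\ell_1$. We prove by induction that, at the start of each long settlement segment,
\begin{equation}\label{eq:inv}
y\le4a\sqrt{\ell\iota}+2M.
\end{equation}
For the first one, $\ell=T/4$. Summing Lemma~\ref{lem:learn} over the learning segments and using (G1) gives $\|S\|=\Oh(\Gamma\sqrt{T\iota})$, so \eqref{eq:inv} holds.

Assume \eqref{eq:inv} and let $u:=-JS/\ell$. By Lemma~\ref{lem:lin},
\[
\ell\|u\|\le\tfrac2\sigma(2y+M_0),\qquad\text{and so}\qquad\|u\|\preceq\sqrt{\iota/\ell}+\iota^2/\ell.
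\]
Thus $\ell\ge\ell_1$ makes $\|u\|$ smaller than any required power of $1/(2dm\kappa)$. By \eqref{eq:central} and Lemma~\ref{lem:lin}, $\pi^\circ+u$ is then a central policy, and
\[
\ell\|\phi(u)-\phi(0)-Hu\|\le(2y+M_0)/16.
\]
Lemma~\ref{lem:learn} gives $\ell\|\phi(0)\|=\Oh(\Gamma\sqrt{\ell\iota})$. Since $\ell Hu=-HJS$,
\begin{equation}\label{eq:step}
\|\ell\phi(u)+\Pi S\|\le\ell\|\phi(0)\|+\zeta\|S\|+\frac{2y+M_0}{16}\le\Oh(\Gamma\sqrt{\ell\iota})+\frac y4+2M_0.
\end{equation}
Together with \eqref{eq:inv}, this bounds $\ell\|\phi(u)\|$ as claimed.

By (G1), the change of $S$ over the segment, bursts included, is $\ell\phi(u)$ up to an error $\Oh(L\sqrt m(\sqrt{\ell\iota}+N_0+\iota))$. Since $\phi(u)\in U$, \eqref{eq:step} shows that the next value of $y$ is at most
\[
a\sqrt{\ell\iota}+y/4+M\le2a\sqrt{\ell\iota}+3M/2\le4a\sqrt{(\ell/2)\iota}+2M.
\]
This proves the last claim and completes the induction.
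\end{proof}

\subsection{The Exploration Budget Stays Small}\label{app:budget}

\begin{lemma}\label{lem:budget}
If $\|\lambda^\star\|_1\le\Lambda$, then $n$ never exceeds $n_\star$. In particular, the fallback is never called.
\end{lemma}
\begin{proof}
Suppose that the stage with $n=n_\star$ is reached. We show that no test fails during it.

Call a pair \emph{reachable} if some policy visits it with positive probability. By (K2) and Lemma~\ref{lem:uob}, the run aimed at a reachable pair has $\sum_tq_t(x,a)\ge n/(2\kappa)$. So $\nu$ visits the pair with probability at least $1/(2d\kappa)$. By (G2), the burst itself visits it at least $n/(8\kappa)$ times.

\emph{The certificate.} The cumulative estimate now has $e\preceq\sqrt{\iota/n_\star}$ on the reachable pairs, so it is sharp there. We claim that $\omega\le\epsilon$. In a short learning segment, $\epsilon\ge(\iota/(2\ell_0))^{1/4}$, so this holds by the choice of $n_\star$. In a long one, Lemma~\ref{lem:learn} gives $\omega=\Oh(\Gamma\epsilon^2)$, so it holds by the choice of $\ell_0$.

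A plausible $\pi$ violating \eqref{eq:cert} would have $w(\pi)>\epsilon$ and $\overline v(\pi)+w(\pi)>\OPT$. Then $\res(q^\pi)\le3w(\pi)$ by \eqref{eq:sand}. Lemma~\ref{lem:width} gives $w(\pi)\le\omega\le\epsilon$, a contradiction.

\emph{The audit estimate.} Let the window have $s$ episodes. If $s<n_\star$, the audit passes, because $s\overline v\le5L^2s\le\Theta$ and costs are at most $Ls$. Assume $s\ge n_\star$, and let $\ell_b$ be the current block lengths.

The episodes with $\lfloor\log_2s'\rfloor=j$, where $s'$ is the index in the window, consist of whole segments and at most two partial ones. Segment lengths are powers of two, and each occurs at most four times. So these episodes contribute $\Oh(2^{j/2})$ to $\sum_b\sqrt{\ell_b}$. Hence
\begin{equation}\label{eq:sqrt}
\textstyle\sum_b\sqrt{\ell_b}=\Oh(\sqrt s).
\end{equation}
Suppose that a pair has visiting probability $\mu_b$ in block $b$. Then its error in that block is $e_b=\Oh(\sqrt{|X|\iota/(\mu_b\ell_b)})$. This follows from (G2) if $\mu_b\ell_b$ exceeds a large multiple of $\iota$, and from $e_b\le1$ otherwise.

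So far, the probability in Line~\ref{line:coin} has been at least $n_\star/(2s)$. Hence $\mu_b\ge n_\star/(4sd\kappa)$ for reachable pairs. By \eqref{eq:sqrt}, the audit estimate has $e=\Oh(\sqrt{|X|d\kappa\iota/n_\star})$ on these pairs, and so it is sharp on them.

In long segments, centrality gives $\mu_b\ge\bar q(x,a)/(16d)$. As in \eqref{eq:cover}, $\ell_be_b^\top q=\Oh(d\sqrt{L|X|\iota\ell_b})$ for $q\in F$. Short segments contain $\preceq\iota^2$ episodes in total. By \eqref{eq:sqrt}, the audit estimate therefore has $s\omega=\Oh(\Gamma\sqrt{T\iota})$.

\emph{The audit.} By Lemmas~\ref{lem:learn} and~\ref{lem:settle}, the sum of $\ell\|G_\star^\top q^\pi\|$ over the long segments begun so far is $\Oh(\Gamma\sqrt{T\iota})$. In these segments, $\pi$ has negative mean cost for every $i\notin I^\star$. Use \eqref{eq:cs} and (G1), and charge $L$ to each episode that is irregular or in a short segment. We obtain $\Theta_0=\Oh(\Gamma\sqrt{T\iota})$, independent of $C_1$, such that every block has realized costs at most $\Theta_0$, and
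\[
s\omega\le\Theta_0,\qquad\Rew\ge s\,\OPT-(1+\|\lambda^\star\|_1)\Theta_0.
\]
Choose $C_1$ so that $\Theta\ge10\Theta_0$. This excludes (A3).

A policy witnessing (A1) or (A2) is plausible and has $s\overline v(\pi)\ge\Rew$. By \eqref{eq:sand}, $\res(q^\pi)\le2w(\pi)+2\kappa\Theta_0/s$. Lemma~\ref{lem:width} with $z=\Theta_0/s$ gives $sw(\pi)\le2\Theta_0$. By \eqref{eq:upper},
\[
s\overline v(\pi)-\Rew\le5\Theta_0+\|\lambda^\star\|_1\big(5\Theta_0+s\underline g(\pi)\big).
\]
The right side is at most $\Lambda\Theta$ if $\underline g(\pi)\le0$, and at most $\Theta$ if $s\underline g(\pi)\le-\Theta$. This excludes (A1) and (A2).
\end{proof}

\subsection{Final Results}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
On $\mathcal G$, Lemma~\ref{lem:budget} shows that at most $N_0$ episodes have $q_t\notin\Delta_B$. By Lemma~\ref{lem:settle}, $\|\Pi S\|\preceq\iota^2$ at the end of the last long settlement segment. That time is within $2\ell_1+N_0$ episodes of $T$. So the value $S_T$ of $S$ after episode $T$ satisfies $\|\Pi S_T\|\preceq\iota^2$.

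For $i\notin I^\star$, all but $\preceq\iota^2$ episodes have $g_i^\top q_t\le-1/(8m\kappa)$. Since $T$ is large, (G1) shows that $V_{t,i}$ and $\sum_{\tau\le t}c_{\tau,i}$ are negative for all $t\ge T/2$. If the multiplier is unique, then $\Pi$ is the identity by Lemma~\ref{lem:geo}, and so $\wh V_T\preceq\iota^2$.

For the expectations, define $S_T:=(\sum_{t\le T}c_{t,i})_{i\in I^\star}$ and $v:=(V_{T,i})_{i\in I^\star}$ on the whole probability space. Then $\E v=\E S_T$, and $\Pi$ is deterministic. Hence
\[
\E v=\E[\Pi S_T]+\E[v-\Pi v].
\]
On $\mathcal G$, $\|v-\Pi v\|\le L\sqrt mN_0$. Off $\mathcal G$, which has probability at most $1/T$, both vectors on the right have norm at most $L\sqrt mT$. Thus $\|\E v\|\preceq\iota^2$. In the same way, $\E V_{T,i}\le L$ for $i\notin I^\star$.

Finally, $\lambda^\star$ is supported on $I^\star$, and
\[
R_T+\lambda^{\star\top}v=\sum_{t\le T}\big(\OPT-r^\top q_t+\lambda^{\star\top}G^\top q_t\big).
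\]
By \eqref{eq:cs}, a summand vanishes if $q_t\in\Delta_B$. Otherwise it is at most $2L\kappa$. So $\E R_T\le2L\kappa(N_0+1)+\kappa\|\E v\|\preceq\iota^2\preceq\ln^2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Work on $\mathcal G$. Lemma~\ref{lem:fallback} covers the fallback episodes, including their $\alpha$-regret. Before the fallback there are $\Oh(\iota)$ windows, $\Oh(\iota^2)$ blocks and $\Oh(d\sqrt T)$ burst episodes. By (G2), $\Oh(\iota\sqrt T)$ episodes play from $\nu$. Each burst episode costs at most $L$ in every metric.

\emph{Violation.} By (A3), each prefix of a block has realized costs at most $\Theta+L$. Summing over blocks bounds $\wh V_t$, and (G1) then bounds $V_t$.

Suppose that the constraints are stochastic and that $\pi$ is played $k$ times in a block. By (G1), $k[g_i^\top q^\pi]^+$ is at most $\Oh(\Theta)$ plus $L$ times the number of episodes of the block that play from $\nu$. Summing over blocks bounds $\mathcal V_T$.

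\emph{Regret.} Remove the last episode of a window, at a cost of $L$. If the remaining set $W$ of $s$ episodes is nonempty, it passed the audit. By (G3) and convexity, the audit estimate is valid for the average of $(\bar r_t,\bar G_t)$ over $W$. So \eqref{eq:sand} holds for this average. Write $r_W:=\sum_{t\in W}\bar r_t$, and define $g_{W,i}$ likewise. Since neither (A1) nor (A2) held,
\begin{align}
r_W^\top q&\le\Rew+\Lambda\Theta&&\text{for all }q\in\Delta^\star,\label{eq:a1}\\
r_W^\top q&\le\Rew+\Theta&&\text{for all }q\in\Delta\text{ with }\max_ig_{W,i}^\top q\le-\Theta.\label{eq:a2}
\end{align}

Let $q\in\Delta^\star$, $\rho>0$ and $\theta:=\Theta/(sL\rho)$. If $\theta\le1$, apply \eqref{eq:a2} to $(1-\theta)q+\theta q^\diamond$. This gives $r_W^\top q\le\Rew+2\Theta/\rho$. If $\theta>1$, the same bound holds because $sL<\Theta/\rho$.

Now let $q\in\Delta$ and $\theta:=\Theta/(sL)$. If $\theta\le\alpha$, the mixture $(\alpha-\theta)q+(1-\alpha+\theta)q^\diamond$ has mean costs at most $-L\theta$ in each episode. Then \eqref{eq:a2} gives $\alpha r_W^\top q\le\Rew+2\Theta$. If $\theta>\alpha$, the same bound holds because $\alpha sL<\Theta$.

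Sum these two bounds and \eqref{eq:a1} over the windows. Then use (G1) to replace $\Rew$ by $\sum_{t\in W}\bar r_t^\top q_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bwk}]
Couple the run with one that never switches to the null action. By the bound on $\wh V_t$, a switch can occur only in the last $\Ot(\Gamma\sqrt T/\beta)$ episodes. We have $\rho\ge\beta$. Moreover, the mixture of any $q$, with weight $\beta$, and the null action lies in $\Delta^\star$. The first claim follows from the bound on $R_T$.

In the stochastic case, $\Pi$ is the identity. Take a long settlement segment whose length $\ell\preceq\iota^2/\beta^2$ is large enough; if there is none, the claim is trivial. On $\mathcal G$, between $T-\ell$ and $T-\ell+N_0$ episodes have been played at its end. By Lemma~\ref{lem:settle} and the proof of Theorem~\ref{thm:stoch}, each total consumption is then at most
\[
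\beta(T-\ell+N_0)+\Oh(\Gamma\sqrt{\ell\iota}+M)\le\beta T-1.
\]
Consumption is nondecreasing, so the switch affects at most $\ell$ episodes. Now apply Theorem~\ref{thm:stoch}.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
The two actions have rewards $1$ and $0$, and costs take values $\pm1$. Put $b:=1/(2\Lambda)$ and $\gamma:=1/(2\sqrt T)\le b$. The mean costs are $(b,-b)$ in the first instance and $(b-\gamma,-b-\gamma)$ in the second. The optimal probabilities of the first action are $1/2$ and $1/2+\gamma\Lambda$. The stated values of $\rho$, the multiplier and $\kappa$ follow directly from the definitions.

Let $D:=\sum_tq_t(1)-T/2\ge-T/2$. Then $V_T=D/\Lambda$ in the first instance and $R_T=\Lambda\sqrt T/2-D$ in the second. Let $\mathbb P_1,\mathbb P_2$ be the two laws of the history. By assumption, $\mathbb P_2(D<\Lambda\sqrt T/4)\le1/T$.

For either action, the $\chi^2$ divergence between the two cost distributions is at most $2\gamma^2$. Hence $\E_2[(d\mathbb P_1/d\mathbb P_2)^2]\le(1+2\gamma^2)^T<2$. By Cauchy--Schwarz, $\mathbb P_1(D<\Lambda\sqrt T/4)\le\sqrt{2/T}$. Since $\Lambda\ge16$ and $T\ge256$,
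\[
\E_1D\ge\frac{\Lambda\sqrt T}4\Big(1-\sqrt{2/T}\Big)-\sqrt{T/2}\ge\frac{\Lambda\sqrt T}6.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
All costs are $-1$. Action 1 has reward $1/2$, and action 2 has Bernoulli rewards of mean $1/4$. Let $t_j:=4^j\lceil T^{3/4}\rceil$. There are $\Omega(\ln T)$ intervals $(t_j,t_{j+1}]$ within $[1,T]$.Suppose that in one of them the expected number of plays of action 2 is at most $k:=(\ln T)/10$. By Markov's inequality, with probability at least $1/2$, both this number and $\sum_tq_t(2)$ over the interval are at most $4k$.

Now give action 2 mean $3/4$ on this interval, and set all later rewards to zero. Each play of action 2 in the interval multiplies the likelihood by at least $1/3$. So the same event has probability at least $3^{-4k}/2>1/T$ in the new environment. On it, the regret against action 2 is at least $-t_j/4+(3t_j-4k)/4>T^{2/3}$. This is a contradiction. Hence every interval contributes at least $k/4$ to the expected regret on the stochastic instance.
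\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[\citealp{uob}, Theorem 3, weakened by a factor $|X|$]\label{lem:uob}
Let \texttt{UOB-REPS} be tuned for $n$ episodes and confidence $\delta$. It picks each policy as a function of past bandit feedback, without knowing $P$. For adaptively chosen losses $f_t\in[0,1]^{X\times A}$, with probability at least $1-9\delta$,
\[
\max_{q\in\Delta}\sum_{t\le n}f_t^\top(q_t-q)=\Oh\Big(L|X|^2\sqrt{|A|n\ln(nd/\delta)}\Big).
\]
\end{lemma}

We always take $\delta=(dmT)^{-c}$ for a large absolute constant $c$. The bound also holds for a run interrupted at a stopping time, as one sees by setting the later losses to zero.

\begin{lemma}\label{lem:geo}
For every feasible stochastic CMDP, $\kappa<\infty$. The policies that use $B^\star$ induce exactly $\Delta_B$. Every multiplier $\lambda$ is supported on $I^\star$ and satisfies
\begin{equation}\label{eq:cs}
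r^\top q=\OPT+\lambda^\top G^\top q\qquad\forall q\in\Delta_B.
\end{equation}
If the multiplier is unique, then $U=\mathbb R^{I^\star}$.
\end{lemma}
\begin{proof}
By averaging, some $q'\in F$ has support exactly $B^\star$ and has $g_i^\top q'<0$ for all $i\notin I^\star$. The states that $q'$ visits include $x_0$ and are closed under transitions from $B^\star$. This proves the claim on policies.

The point $q'$ lies in the relative interior of $\Delta_B$. So $0=G_\star^\top q'$ lies in the relative interior of $G_\star^\top\Delta_B$, which gives (K3) for large $\kappa$. Property (K1) is the error bound of \citet{hoffman} for the linear system defining $F$. Property (K2) involves finitely many numbers.

Evaluating \eqref{eq:dual} at $q'$ shows that $\lambda$ vanishes outside $I^\star$ and that equality holds at $q'$. An affine function maximized at a relative interior point of $\Delta_B$ is constant on $\Delta_B$. This proves \eqref{eq:cs}.

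Finally, write the linear program over mixtures of the vertices of $\Delta$. By strict complementarity \citep{gt}, some multiplier $\lambda$ is positive on $I^\star$ and makes \eqref{eq:dual} strict at every vertex outside $\Delta_B$. Adding to $\lambda$ any small vector of $\mathbb R^{I^\star}$ orthogonal to $U$ gives a multiplier. So uniqueness forces $U=\mathbb R^{I^\star}$.
\end{proof}

\begin{lemma}\label{lem:sim}
For a valid estimate and any policy, each of $\|\wh q^{\,\pi}-q^\pi\|_1$, $|\wh r^\top\wh q^{\,\pi}-r^\top q^\pi|$ and $|\wh g_i^\top\wh q^{\,\pi}-g_i^\top q^\pi|$ is at most $w(\pi)$. Moreover, $w(\pi)\le12L^2e^\top q^\pi$.
\end{lemma}
\begin{proof}
From layer $k$ to layer $k+1$, the $\ell_1$ distance between the two distributions grows by at most $2\sum_{x\in X_k,a}e(x,a)\wh q^{\,\pi}(x,a)$. The same is true with $q^\pi$ in place of $\wh q^{\,\pi}$. Hence
\[
\|\wh q^{\,\pi}-q^\pi\|_1\le2L\min\{e^\top\wh q^{\,\pi},e^\top q^\pi\}.
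\]
The errors in rewards and costs add at most $2e^\top\wh q^{\,\pi}$, and $2L+2\le4L$. Since $e\le1$, we also get $e^\top\wh q^{\,\pi}\le(1+2L)e^\top q^\pi$.
\end{proof}

\begin{lemma}\label{lem:conc}
There is an event $\mathcal G$ of probability at least $1-1/T$ on which all runs of \texttt{UOB-REPS} obey Lemma~\ref{lem:uob}, the fallback obeys Lemma~\ref{lem:fallback}, and the following hold.
\begin{enumerate}[(G1),nosep]
\item Over any interval of $\ell$ episodes, the realized reward and costs are within $\Oh(L\sqrt{\ell\iota})$ of $\sum_t\bar r_t^\top q_t$ and $\sum_t\bar g_{t,i}^\top q_t$.
\item Over any interval, the number of visits to a pair lies in $[Z/2-\Oh(\iota),\,2Z+\Oh(\iota)]$, where $Z$ is the sum of the visiting probabilities given the past episodes. The same holds for plays from $\nu$.
\item The estimate of every prefix of a block is valid for $P$ and the average of $(\bar r_t,\bar G_t)$ over that prefix.
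\item In the stochastic setting, the cumulative estimate is always valid.
\end{enumerate}
\end{lemma}
\begin{proof}
Even the completed schedule has at most $3dT$ episodes. So we can take a union bound over pairs, constraints and endpoints of intervals. Claim (G1) is Azuma's inequality, and (G2) is the multiplicative Chernoff bound for adapted indicators.

The transitions observed at successive visits to a pair are i.i.d. After $N$ visits, their empirical $\ell_1$ error is $\Oh(\sqrt{|X|\iota/N})$, by Hoeffding's inequality and a union bound over subsets of $X$. With Hoeffding's inequality for the means, this gives (G4) and the transition part of (G3).

For the rest of (G3), condition on the history at the start of a block. While the block lasts, a given pair is visited with a fixed probability $\mu$, independently of the current draw $(r_t,G_t)$. Let $f_t$ be the reward or a cost at this pair, and let $\mathbf 1_t$ indicate a visit. Then $\mathbf 1_tf_t-\mu\bar f_t$ and $\mathbf 1_t-\mu$ are bounded martingale differences with conditional variance at most $\mu$.

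Consider a prefix of length $\ell$, and let $\bar f$ be the average of $\bar f_t$ over it. By Bernstein's inequality for martingales \citep{freedman},
\[
\Big|\sum_t\mathbf 1_tf_t-\mu\ell\bar f\Big|+|N-\mu\ell|=\Oh\big(\sqrt{\mu\ell\iota}+\iota\big).
\]
If $e=1$, there is nothing to prove. Otherwise $N\ge\iota$, and the display gives $\mu\ell=\Oh(N)$. Dividing by $N$ shows that the empirical mean is within $\Oh(\sqrt{\iota/N})$ of $\bar f$.
\end{proof}

\begin{lemma}[Fallback]\label{lem:fallback}
There is an algorithm with the following guarantee over any $T'\le T$ episodes. With probability at least $1-1/(2T)$, its regret and all its violations $V_t,\wh V_t$ are at most $\Ot(\Gamma\sqrt T)$. So is its positive violation, if the constraints are stochastic.
\end{lemma}
\begin{proof}
\emph{Algorithm.} Policies are chosen by \texttt{UOB-REPS}, tuned for $T$ episodes. Using the cumulative estimate, let $\chi_{t,i}$ be the indicator of $\wh g_i^\top\wh q^{\,\pi_t}>w(\pi_t)$. It is determined by the past.

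Consider the $2m$ cost vectors $h_{t,j}$ given by $g_{t,i}$ and $\chi_{t,i}g_{t,i}$. Let $k_{t,j}$ be their realized costs. Let $Y_{t,j}:=\sum_{\tau\le t}k_{\tau,j}$ and $\overline Y_{t,j}:=\max_{0\le\tau\le t}Y_{\tau,j}$. Put $E:=C_2L|X|^2\sqrt{|A|T\iota}$ for a large absolute constant $C_2$, and $\eta:=1/(6E)$. Define
\[
\lambda_{t+1,j}:=\frac{e^{\eta(Y_{t,j}-\overline Y_{t,j}/2)}}{2m},\qquad Z_t:=\frac1{2m}\sum_je^{\eta\overline Y_{t,j}/2}\ge\max\{1,\|\lambda_{t+1}\|_1\}.
\]
In episode $t$, let $W_t$ be the least power of two that is at least $Z_{t-1}$. Restart \texttt{UOB-REPS} whenever $W_t$ changes, and give it the loss
\[
\frac12-\frac1{4W_t}\Big(r_t-\sum_j\lambda_{t,j}h_{t,j}\Big)\in[0,1]^{X\times A}.
\]

\emph{Primal bound.} Let $Z:=Z_{T'}$. The distinct values of $W_t$ sum to at most $4Z$. In each run, apply Lemma~\ref{lem:uob}, and apply Azuma's inequality to the realized loss and to each coordinate of the loss vector. Every $q\in\Delta^\star$ satisfies all $2m$ constraints in conditional mean. Hence, with $\Rew$ the realized reward,
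\begin{equation}\label{eq:primal}
\sum_t\bar r_t^\top q-\Rew+\sum_t\lambda_t^\top k_t\le4EZ\qquad\forall q\in\Delta^\star.
\end{equation}

\emph{Dual bound.} Let $\Phi(y,z):=e^{\eta z/2}+e^{\eta(y-z/2)}$. For fixed $y$, it is minimized at $z=y$. So updating the running maximum never increases it. Using $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\Phi(Y_{t,j},\overline Y_{t,j})-\Phi(Y_{t-1,j},\overline Y_{t-1,j})\le2m\lambda_{t,j}\big(\eta k_{t,j}+\eta^2L^2\big).
\]
Sum over $t$ and average over $j$ to get $Z-2\le\eta\sum_t\lambda_t^\top k_t+\eta^2L^2TZ$. Since $E\ge L\sqrt T$, this gives $\sum_t\lambda_t^\top k_t\ge5EZ-12E$.

\emph{Conclusion.} By \eqref{eq:primal}, $\sum_t\bar r_t^\top q-\Rew\le12E-EZ$, which bounds the realized regret. The left side is at least $-LT$, so $Z\le12+\sqrt T$. Therefore $\overline Y_{T',j}=\Oh(E\iota)$ for all $j$. Azuma's inequality transfers these bounds to the conditional means.

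If the constraints are stochastic, the transition and cost estimates are valid, as in (G4). Lemma~\ref{lem:sim} then gives
\[
[g_i^\top q_t]^+\le\chi_{t,i}\,g_i^\top q_t+24L^2e_t^\top q_t,
\]
where $e_t$ is the error vector before episode $t$. The first terms sum to at most $\Oh(E\iota)$. By Azuma's inequality and Cauchy--Schwarz over the visit counts,
\[
\sum_te_t^\top q_t=\Oh\big(d+\sqrt{|X|dLT\iota}+L\sqrt{T\iota}\big).
\]
This proves the bound on the positive violation.
\end{proof}

\end{document}
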